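# Generalization of Deep Graph Convolutional Networks Trained with Topology Sampling at Any Fixed Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph convolutional networks (GCNs) on large graphs are usually trained on sampled subgraphs. The generalization guarantee of Li et al. (2022) for such training covers three layers. It needs a sampling rate that tends to one as the error $\epsilon$ tends to zero, and a number of labels that grows with the fourth power of the maximum degree. We remove all three restrictions by giving the sampled nodes suitable complex weights, which makes sampling exactly unbiased through analytic nonlinearities. At any depth, stochastic gradient descent with such a sampler yields an ordinary real ReLU GCN whose risk is within $\epsilon$ of the best smooth target network. It uses $O(\epsilon^{-2})$ labels, with no dependence on the degree, the number of nodes or the width. The sampler may keep any fixed fraction of the nodes, or fewer than one neighbor per node on average. We also prove lower bounds that match the exponent of $\epsilon$ and, for the square loss, the largest number of nodes read for one label.

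## 1 Introduction

A GCN computes the representation of a node from those of its neighbors, layer after layer (Kipf & Welling, 2017). The set of nodes needed for one prediction can therefore grow geometrically with the depth, and large GCNs are trained on sampled graphs. Some methods sample the neighbors of each node (Hamilton et al., 2017), and others sample one set of nodes per layer (Chen, Ma & Xiao, 2018).

Li et al. (2022) gave the first generalization guarantee for such training. Their Theorem 3.1 states that a three-layer ReLU GCN, trained by stochastic gradient descent (SGD) with node sampling, reaches risk $(1+\epsilon)\mathrm{OPT}+\epsilon$. Here $\mathrm{OPT}$ is the best risk in a class of smooth target networks built on an *effective adjacency matrix* $A^*$.

Their analysis needs each sampled matrix to lie within $\mathrm{poly}(\epsilon)$ of $A^*$. When $A^*$ is the normalized adjacency matrix of a regular graph, this means keeping a $1-\mathrm{poly}(\epsilon)$ fraction of the nodes. The theorem also asks for at least order $(1+\delta)^4\epsilon^{-2}\log N$ labels on a graph with $N$ nodes and maximum degree $\delta$, which exceeds $N$ once $\delta\ge N^{1/4}$. This leaves the following question.

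> *Can a GCN be trained to arbitrary accuracy on heavily sampled graphs, from a number of labels that grows with neither the degree nor the size of the graph?*

**Our contributions:** We answer this question affirmatively.

*First*, we make the sampling rate independent of the accuracy. For any $q\in(0,1]$, our node sampler keeps about a fraction $q$ of the nodes of any graph, and a fraction $O(q\log N/\delta)$ of a $\delta$-regular graph. Our neighbor sampler visits $O(1)$ nodes per pass in expectation, on every graph and at every depth.

*Second*, we reach risk $\mathrm{OPT}+\epsilon$ from $O(\epsilon^{-2})$ labels. The graph enters the constant only through $\|A^*\|_\infty$. This holds at every depth, which addresses the extension to deep GCNs that Li et al. left open.

*Third*, we show that order $\epsilon^{-2}$ labels are necessary. We also show that reading order $\log(1/\epsilon)$ nodes in some neighborhood is necessary, which the neighbor sampler matches for the square loss.

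### 1.1 Related Works

**Generalization of GCNs with graph sampling.** The closest successor of Li et al. (2022) is Sun et al. (2025), which treats two hidden layers with a jumping connection and edge pruning. It obtains risk $10\,\mathrm{OPT}+\epsilon_0$ for a hierarchical concept class. Its label bound keeps the factor $\delta^4\log N$, and its sampled matrices must again be close to $A^*$. Zhang et al. (2023) analyze sampling for a shallow network under a structured data model. Chen & Luss (2018) and Wang et al. (2026) study the bias that nonlinear layers introduce into sampled training.

**Generalization of GCNs without graph sampling.** Transductive bounds on the generalization gap can be expressed through norms of the adjacency matrix (Oono & Suzuki, 2020; Esser et al., 2021). Like these works, we use the randomness of the labeled set. Chen et al. (2026) prove oracle inequalities for linear graph convolutions with a ReLU readout, leaving the optimization error as a term in the bound.

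**Learning with wide networks.** The concept class comes from Allen-Zhu et al. (2019). Our proof follows the conjugate kernel approach of Daniely et al. (2016) and Daniely (2017). Embedding smooth networks in recursively defined Hilbert spaces also appears in Zhang et al. (2016).

**Unbiased estimation of nonlinear functions.** Stefanski (1989) and Novick & Stefanski (2002) cancel Gaussian measurement error in entire functions by adding imaginary noise. Cesa-Bianchi et al. (2010) learn kernel predictors from a random number of noisy copies of each input, using one Taylor term at a time. Our neighbor sampler combines the latter idea with the classical polarization formula, and our node sampler uses the Poisson kernel. The new feature is that the whole correction lies in the law of a sparse adjacency matrix with bounded row sums. It therefore passes through any number of layers.

### 1.2 Notations

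We write $\|M\|_\infty$ for the largest absolute row sum, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|\cdot\|$ for Euclidean, Frobenius and Hilbert norms. The imaginary unit is $\mathrm i$, and $\mathsf g$ is a standard normal variable. The letter $c$ denotes absolute constants that may change between occurrences.

**Function complexity.** For a real power series $\phi(s,t)=\sum_{j,k\ge0}\gamma_{jk}s^jt^k$, which may depend on $s$ alone, let
$$\mathcal C(\phi,r)=2000\sum_{j,k\geq 0}|\gamma_{jk}|(40r)^{j+k}.$$
This is finite for every entire function. Up to constants, it is the $\epsilon$-independent part of the complexity used by Li et al.,
$$\mathcal C_\epsilon(\phi,r)=\sum_j|\gamma_j|(C^*r)^j\Big(1+\big(\log(1/\epsilon)/j\big)^{j/2}\Big),$$
where $C^*$ is a large constant.

## 2 Training Deep GCNs with Topology Sampling: Formulation

**GCN setup.** Let $A$ be the normalized adjacency matrix, with self-loops, of a graph on $N$ nodes. Let $A^*=AP^*$, where $P^*\ne0$ is any nonnegative diagonal matrix, and put $a=\|A^*\|_\infty$. This covers $A^*=A$ and the effective adjacency matrices of Li et al., whose conditions give $a=O(1)$. We assume nothing about the degrees.

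Node $i$ has a feature $x_i\in\mathbb R^d$ with $\|x_i\|\le1$, stored as row $i$ of $X$, and a label $y_i$. The labeled nodes $i_1,\dots,i_n$ are drawn independently and uniformly.

**Learner network.** With $\sigma(t)=\max(t,0)$, a ReLU GCN with $D$ hidden layers is
$$H^0=X,\qquad H^\ell=\sigma(A^*H^{\ell-1}W_\ell+\mathbf 1b_\ell^\top),\qquad F=A^*H^DC. \tag{1}$$
Its prediction $F(i)\in\mathbb R^K$ is row $i$ of $F$. The three-layer architecture of Li et al. is the case $D=2$.

The loss $L(\cdot,y)$ is nonnegative, convex and $G$-Lipschitz with $G\ge1$. Its gradient is 1-Lipschitz, and $L(0,\cdot)$ is bounded. Li et al. take $G=1$. The risk is
$$\mathcal L(F)=\frac1N\sum_{i=1}^NL(F(i),y_i).$$

**Graph topology sampling.** During training, the $D+1$ occurrences of $A^*$ are replaced by a tuple $\mathbf M=(M_1,\dots,M_{D+1})$ of independent copies of a sparse random matrix $M$. Theorem 3.3 also holds if one copy is used in all layers.

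A *pass* evaluates the sampled network, or its gradient, at one node $i$. Put $V_{D+1}=\{i\}$, and let $V_{\ell-1}$ be the union of the supports of the rows of $M_\ell$ indexed by $V_\ell$. The pass needs only these nodes, and its *size* is $\sum_{\ell=0}^{D+1}|V_\ell|$.

## 3 Main Algorithmic and Theoretical Results

### 3.1 Informal Summary of the Findings

The comparison below is for a fixed concept class, a fixed $q$, and $a=O(1)$.

| | Li et al. (2022) | This paper |
|---|---|---|
| Hidden layers | at most 2 | any number |
| Risk | $(1+\epsilon)\mathrm{OPT}+\epsilon$ | $\mathrm{OPT}+\epsilon$ |
| Labels | $\epsilon^{-2}(1+\delta)^4\log N\log(\text{width})$, times $\mathcal C_\epsilon$ factors | $O(\epsilon^{-2})$ |
| Fraction of nodes kept ($\delta$-regular graph, $A^*=A$) | $1-\mathrm{poly}(\epsilon)$ | $q\min\{1,\frac{\ln 3N}{1+\delta}\}+N^{-2}$ |

As in Li et al., the algorithm is designed for the analysis, and ours differs from theirs. It uses complex sampling weights, trains the output layer along with the hidden layers, and converts a smoothed network to the form (1) at the end. We do not claim that real-valued samplers achieve these rates. The hidden weights move little in our proof, so we also make no claim about feature learning.

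### 3.2 Graph Topology Sampling Strategies

We call a random matrix $M\in\mathbb C^{N\times N}$ an **exact sampler of radius $R$** if $\|M\|_\infty\le R$ almost surely and
$$\mathbb E\,p(M)=p(A^*)\quad\text{for every polynomial $p$ in the entries.} \tag{2}$$
The polynomials contain no complex conjugates. Condition (2) implies $a\le R$, but it does not require $M$ to be near $A^*$. Complex entries are essential, because a real matrix satisfying (2) has zero variance.

We give two constructions. In both, $q\in(0,1]$ is arbitrary and $R=15a/q$.

**Node sampling.** Let $\kappa_j=\max_iA^*_{ij}/a$. Choose rates $q_j\in(0,1]$ with
$$q_j\ge q\min\{1,\kappa_j\ln(3N)\}. \tag{3}$$
Draw $z_1,\dots,z_N$ independently as follows. If $q_j=1$, put $z_j=1$. Otherwise $z_j=0$ with probability $1-q_j$. With probability $q_j$, put $z_j=r_je^{\mathrm i\theta}$, where $r_j=(2-q_j)/q_j$ and $\theta\in[0,2\pi)$ has density
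$$\frac1{2\pi q_j}\left(\frac{r_j^2-1}{|r_je^{\mathrm i\theta}-1|^2}-(1-q_j)\right). \tag{4}$$
To guard against a rare overflow, put $\tilde z_j=z_j$ if $\max_i\sum_{k<j}A^*_{ik}|z_k|\le12a/q$, and $\tilde z_j=1$ otherwise. Return $M=A^*\mathrm{diag}(\tilde z)$. As in Li et al., this is $A$ times a diagonal matrix that vanishes at the removed nodes.

**Lemma 3.1.** *The node sampler is exact with radius $R$. It keeps node $j$ with probability at most $q_j+N^{-2}$.*

Any sampler with mean $A^*$ and radius $R$ must keep node $j$ with probability at least $\max_iA^*_{ij}/R=q\kappa_j/15$. So (3) is tight at this radius up to a logarithmic factor.

**Neighbor sampling.** The rows are drawn independently, and zero rows of $A^*$ stay zero. For a row with sum $a_i>0$, put $\alpha=a_i/R$ and draw an integer $\nu\ge0$ with
$$\Pr(\nu=k)=2(k\alpha)^k/k!\qquad(k\ge1).$$
If $\nu=0$, the row is zero. If $\nu=k\ge1$, draw neighbors $j_1,\dots,j_k$ independently from the distribution $A^*_{i\cdot}/a_i$. Independently, draw unit complex numbers $(\omega_1,\dots,\omega_k)$ with density $1+\mathrm{Re}(\omega_1\cdots\omega_k)$ relative to the uniform law. The row is $\frac Rk\sum_{t=1}^k\omega_te_{j_t}^\top$, where $e_j$ is the $j$th basis vector.

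**Lemma 3.2.** *The neighbor sampler is exact with radius $R$. Each row has at most $q/5$ nonzero entries in expectation. At every depth, the size $S$ of a pass satisfies $\mathbb E(3/2)^S\le2$.*

Most passes of this sampler stop before reaching the input layer. The price is the factor $R$ that each layer contributes to the complexity (7) below.

### 3.3 The Training Algorithm

We train with a Gaussian smoothing of the ReLU. For a threshold $\beta\ge0$, define the entire function
$$\rho_\beta(\zeta)=\frac{e^{\beta^2/8}}{4\sqrt{2\pi}}\int_{\mathbb R}\sigma(s-\beta)\,e^{-(s-\zeta)^2/2}\,ds .$$
For real $t$ it equals $\frac14e^{\beta^2/8}\,\mathbb E\sigma(t+\mathsf g-\beta)$.

We saturate it at a level $Z\ge2$. Fix an odd $C^2$ function $\chi$ that is the identity on $[0,Z]$, is constant on $[2Z,\infty)$, and satisfies $0\le\chi'\le1$ and $|\chi''|\le1$. Put
$$\hat\rho_\beta(\zeta)=\rho_\beta\big(\chi(\mathrm{Re}\,\zeta)+\mathrm i\chi(\mathrm{Im}\,\zeta)\big).$$

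The training network has $m$ units per hidden layer and real parameters. Starting from $H^0=X$, it computes
$$U^\ell=\frac{M_\ell H^{\ell-1}}R,\qquad H^\ell_{ik}=\frac1{\sqrt m}\,\hat\rho_{\beta_{\ell k}}\!\Big(\frac{(U^\ell W_\ell)_{ik}+b_{\ell k}}8\Big),\qquad \tilde F_{\mathbf M}=\mathrm{Re}(U^{D+1})\,C. \tag{5}$$

**Algorithm 1: SGD with an exact sampler**

1. Independently draw all entries of $W=(W_1,\dots,W_D)$ and all $b_{\ell k}$ from $\mathcal N(0,1)$, and all $\beta_{\ell k}$ from the law of $2|\mathsf g|$. Set $C=0$.
2. For $t=1,\dots,n$, denote the current weights by $(W^{(t)},C^{(t)})$ and do the following.
   - Draw independent tuples $\mathbf M^{t,0},\dots,\mathbf M^{t,T}$.
   - Compute $\hat y_t=\frac1T\sum_{s=1}^T\tilde F_{\mathbf M^{t,s}}(i_t)$ and $g_t=\nabla L(\hat y_t,y_{i_t})$.
   - With $g_t$ held fixed, subtract $\eta\nabla_{W,C}\langle g_t,\tilde F_{\mathbf M^{t,0}}(i_t)\rangle$ from $(W,C)$.
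   - If $\|C\|>2B$, rescale $C$ to norm $2B$.
3. Take (5) with the average of the $n$ iterates and with every $M_\ell=A^*$. Replace each activation by its piecewise linear interpolant at $m+1$ equally spaced knots from $-2Z$ to $2Z$, extended by constants. Output this network $F^{\rm out}$.

All quantities in step 3 are real. Each interpolant is a linear combination of $m+2$ ReLU units, one of them constant, and its coefficients can be absorbed into the next weight matrix. Thus $F^{\rm out}$ has exactly the form (1), with width $m(m+2)$.

The parameters are listed below. The complexity $B$ is defined in (7), and $J=2^DGB/\epsilon$.

| $n$ | $T$ | $\eta$ | $Z$ | $m$ |
|---|---|---|---|---|
| $\lceil c_0G^2B^2/\epsilon^2\rceil$ | $\lceil9B^2/\epsilon\rceil$ | $B/(G\sqrt n)$ | $\sqrt{c_1\ln J}$ | at least $J^{c_2D}$ |

### 3.4 Generalization Guarantee

**Concept class.** Fix widths $k_1,\dots,k_D$ and power series $\phi_{\ell j}(s,t)$ for $j\le k_\ell$. A target starts from $H_*^0=X$. Column $j$ of its $\ell$th layer and its output are
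$$(H_*^\ell)_{\cdot j}=\phi_{\ell j}\big(A^*H_*^{\ell-1}w_{\ell j},\ A^*H_*^{\ell-1}w'_{\ell j}\big),\qquad F^*=A^*H_*^DC_*. \tag{6}$$
The series act entrywise. The vectors $w_{\ell j},w'_{\ell j}$ range over the unit ball, and the entries of $C_*$ range over $[-1,1]$. Define
$$B_0=1,\qquad B_\ell^2=\sum_{j\le k_\ell}\mathcal C(\phi_{\ell j},RB_{\ell-1})^2,\qquad B=\max\{1,R\sqrt{Kk_D}\,B_D\}. \tag{7}$$
Let $\mathrm{OPT}=\inf_{F^*}\mathcal L(F^*)$.

**Random features and labels.** Li et al. evaluate the risk on a fresh draw of the data. When $(X,y)$ is random, let $\bar{\mathcal L}(F)$ be the expected risk of the weights of $F$ on an independent copy, and let $\overline{\mathrm{OPT}}=\inf_{F^*}\bar{\mathcal L}(F^*)$.

The *local data* of node $i$ are $y_i$ and the features within $D+1$ hops. We call the data *$\Delta$-dependent* if the nodes can be split into $\Delta$ classes such that the local data within each class are mutually independent. By greedy coloring, a dependency graph of maximum degree less than $\Delta$ suffices.

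**Theorem 3.3.** *There are absolute constants $c_0,\dots,c_3$ with the following property. Take any graph, any $D\ge1$, any $\epsilon\in(0,1]$, any exact sampler of radius $R$, and any class (6) with $B<\infty$. Run Algorithm 1 with*
$$n=\lceil c_0G^2B^2\epsilon^{-2}\rceil\ \text{ labels}\qquad\text{and}\qquad m\ge(2^DGB/\epsilon)^{c_2D}.$$

*(a) For all features and labels, with probability at least $0.99$,*
$$\mathcal L(F^{\rm out})\le\mathrm{OPT}+\epsilon .$$

*(b) If the data are $\Delta$-dependent and $N\ge c_3K\Delta n$, then with probability at least $0.99$,*
$$\bar{\mathcal L}(F^{\rm out})\le\overline{\mathrm{OPT}}+\epsilon .$$

*If every $\nabla L(\cdot,y)$ is affine on the ball of radius $3B$, both statements also hold with $T=1$.*

The proof of Li et al. uses a dependency degree of $(1+\delta)^4$, and that factor multiplies the number of labels. In (b), $\Delta$ multiplies only the number of nodes, and in (a) it is absent.

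The case $T=1$ covers the square loss with $\|y\|\le1$, made Lipschitz far from the data. Precisely, it covers the Huber loss $L_G$ with $G=4B$, which equals $\frac12\|u-y\|^2$ for $\|u-y\|\le G$ and continues linearly in $\|u-y\|$.

**The three-layer class.** The targets of Li et al. are
$$A^*\Big(\Phi\big(A^*\phi_1(A^*XW_1^*)V_1^*\big)\odot\big(A^*\phi_2(A^*XW_2^*)V_2^*\big)\Big)C_*,$$
where $W^*_j\in\mathbb R^{d\times p_2}$ and $V_j^*\in\mathbb R^{p_2\times p_1}$ have unit columns. They have the form (6) with $D=2$, $k_1=2p_2$, $k_2=p_1$ and second-layer activation $\Phi(s)t$. Put $\mathcal C_\phi=\max_j\mathcal C(\phi_j,R)$ and $\mathcal C_\Phi=\mathcal C(\Phi,R\sqrt{2p_2}\,\mathcal C_\phi)$. For $G=1$ and either sampler, Theorem 3.3 uses
$$n=O\Big(\epsilon^{-2}\big(1+(a/q)^4Kp_1^2p_2\,\mathcal C_\phi^2\,\mathcal C_\Phi^2\big)\Big)$$
labels.

The complexities are squared here, whereas the bound stated by Li et al. is linear in $\mathcal C_\epsilon(\phi,\cdot)\,\mathcal C_\epsilon(\Phi,\cdot)$. Ours, however, do not depend on $\epsilon$. For example, let $\phi_1=\phi_2=\Phi=\sin$. The cubic term gives $\mathcal C_\epsilon(\sin,1)\ge c\log^{3/2}(1/\epsilon)$, and $\mathcal C_\epsilon(\sin,r)\ge\sinh r$. Their label and width bounds are then superpolynomial in $1/\epsilon$, while ours are $O(\epsilon^{-2})$ and polynomial, respectively.

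## 4 Lower Bounds

In this section a learner is any randomized procedure that outputs a GCN, of any width and with any activations.

**Theorem 4.1.** *Fix $D\ge1$ and $R\ge1$, and let $K=1$ and $A^*=A$. The following statements hold for concept classes whose complexity $B$ is bounded in terms of $D$ and $R$ alone.*

*(a) Let the loss be $L_1$ and let $\epsilon\le1/8$. There is a random instance on which every learner with at most $\epsilon^{-2}/100$ labels has risk above $\mathrm{OPT}+\epsilon$ with probability at least $0.15$.*

*(b) Let the loss be $L_G$ with $G\ge2$, and let $s\ge1$. There is a random instance on a disjoint union of cliques with the following property. Every learner that sees all labels, but reads at most $s$ features in each clique, has risk at least*
$$\mathrm{OPT}+\tfrac14(40eR)^{-2(s+1)}$$
*with probability at least $0.4$. The cliques may be arbitrarily large and arbitrarily numerous.*

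By (b), accuracy $\epsilon$ requires reading $\Omega(\log(1/\epsilon))$ features in some clique. Algorithm 1 with the neighbor sampler, $G=4B$ and $T=1$ attains this order. Indeed, by Lemma 3.2 and a union bound, all $2n$ passes have size at most $\log_{3/2}(4000n)$ with probability at least $0.999$. With enough cliques, the labeled nodes lie in distinct cliques with probability close to one.

## 5 Conclusion

A sampled adjacency matrix need not approximate $A^*$ for training to succeed. Bounded row sums and the moment identity (2) are enough, and complex weights provide both at any fixed sampling rate. This gives an $O(\epsilon^{-2})$ label bound for GCNs of every depth.

The constant $B$ grows as $q$ decreases and grows rapidly with the depth, and we have not tested the samplers numerically. The best dependence on $q$, and an analysis in which the hidden features change substantially, remain open.

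## Appendix A: Preliminaries

Throughout, $\Lambda=e^{8Z^2+1}$.

**Lemma A.1.** *For all $\beta\ge0$, both $|\rho_\beta(\zeta)|$ and $|\hat\rho_\beta(\zeta)|$ are at most $\frac12e^{|\zeta|^2/2}$. The real partial derivatives of $\hat\rho_\beta$ of order at most two are bounded by $c\min\{e^{|\zeta|^2},\Lambda\}$. Moreover, $\hat\rho_\beta$ is bounded by $\Lambda$ and is $\Lambda$-Lipschitz.*

**Proof.** For real $s$,
$$e^{\beta^2/8}\sigma(s-\beta)\le|s|e^{s^2/8}\le2e^{-1/2}e^{s^2/4}.$$
For $\zeta=x+\mathrm iy$, we have $|e^{-(s-\zeta)^2/2}|=e^{y^2/2}e^{-(s-x)^2/2}$. Since $\mathbb Ee^{(x+\mathsf g)^2/4}=\sqrt2e^{x^2/2}$, it follows that $|\rho_\beta(\zeta)|\le(2e)^{-1/2}e^{|\zeta|^2/2}$.

Cauchy's estimate on a circle of radius one gives $|\rho_\beta^{(j)}(\zeta)|\le e^{|\zeta|^2+1}$ for $j\le2$. The remaining claims follow from the chain rule and $|\chi(t)|\le\min\{|t|,2Z\}$. ∎

We also use the following bound. If the real and imaginary parts of $\zeta$ are jointly centered Gaussian, then
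$$\mathbb E|\zeta|^2\le5/64\quad\Longrightarrow\quad\mathbb Ee^{3|\zeta|^2}\le2. \tag{8}$$
Indeed, if the covariance has eigenvalues $s_1,s_2$, the expectation equals $((1-6s_1)(1-6s_2))^{-1/2}\le(1-30/64)^{-1/2}$.

### A.1 The node sampler

**Proof of Lemma 3.1.** Suppose $q_j<1$. The first term in parentheses in (4) is the Poisson kernel $\sum_{k\in\mathbb Z}r_j^{-|k|}e^{\mathrm ik\theta}$. Its minimum is $(r_j-1)/(r_j+1)=1-q_j$, so (4) is a probability density. Integrating term by term gives $\mathbb Ez_j^k=1$ for every $k\ge1$. Also $|z_j|\le2/q_j$ and $\mathbb E|z_j|\le2$. These three facts are trivial when $q_j=1$.

The choice between $\tilde z_j=z_j$ and $\tilde z_j=1$ depends only on $z_1,\dots,z_{j-1}$. Hence $\mathbb E[\tilde z_j^k\mid z_1,\dots,z_{j-1}]=1$. By successive conditioning, every monomial in $\tilde z$ has mean one, which proves (2).

Put $l=\ln(3N)\ge1$ and $h=2a/(ql)$. Call column $j$ *heavy* if $\kappa_jl\ge1$, and *light* otherwise. By (3), the heavy columns together contribute at most $2a/q$ to $\sum_jA^*_{ij}|z_j|$, and each light column contributes at most $h$. In particular every single term is at most $2a/q$. The overflow rule therefore gives
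$$\|M\|_\infty\le12a/q+2a/q+a\le R.$$

In a fixed row, the light terms $Y_j=A^*_{ij}|z_j|\in[0,h]$ are independent and have total mean at most $2a\le hl$. Using $e^t\le1+(e-1)t$ on $[0,1]$, we obtain
$$\Pr\Big(\sum_jY_j>5hl\Big)\le e^{(e-1)l-5l}\le(3N)^{-3}.$$
Since $5hl=10a/q$, a union bound over the rows shows that an overflow has probability at most $N^{-2}$. Without an overflow, $\tilde z=z$. ∎

### A.2 The neighbor sampler

**Proof of Lemma 3.2.** We have $k^k/k!\le e^{k-1}$ and $\alpha\le q/15$. Thus $\Pr(\nu=k)\le2\alpha(e\alpha)^{k-1}$ for $k\geq 1$. These probabilities sum to less than one, and
$$\mathbb E\nu\le\frac{2q/15}{(1-e/15)^2}\le\frac q5,\qquad \mathbb E2^\nu\le1+\frac4{15-2e}-\frac2{15-e}\le\frac43 .$$
Every row has absolute sum at most $R$.

Since the rows are independent, it suffices to check (2) for a homogeneous polynomial $p$ of degree $s\ge1$ in one row. Let $\tilde p$ be its symmetric $s$-linear form. Given $\nu=k\ge1$,
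$$p(M_{i\cdot})=(R/k)^s\sum_{t_1,\dots,t_s\le k}\omega_{t_1}\cdots\omega_{t_s}\,\tilde p(e_{j_{t_1}},\dots,e_{j_{t_s}}).$$
The monomial $\omega_1\cdots\omega_k$ has mean $1/2$, and every other nonconstant monomial in the $\omega_t$ has mean zero. So the conditional expectation vanishes unless $k=s$. For $k=s$, exactly $s!$ terms remain, and the conditional expectation is
$$\Big(\frac Rs\Big)^s\,\frac{s!}2\,p(A^*_{i\cdot}/a_i)=\frac{p(A^*_{i\cdot})}{\Pr(\nu=s)}.$$
This proves (2).

Finally, we claim that $\mathbb E[(3/2)^{|V_0|+\dots+|V_\ell|}\mid V_\ell]\le2^{|V_\ell|}$. This is clear for $\ell=0$. For larger $\ell$, induction and independence bound the left side by
$$(3/2)^{|V_\ell|}\,\mathbb E[2^{|V_{\ell-1}|}\mid V_\ell]\le(3/2)^{|V_\ell|}(4/3)^{|V_\ell|}=2^{|V_\ell|}.$$
Take $\ell=D+1$. ∎

## Appendix B: Node Prediction at Any Depth

We compare the training network with an infinitely wide network, for which the sampling is unbiased and every target has an exact representation.

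### B.1 Function representation

Let $\mathcal H$ be a real separable Hilbert space. Let $\mathsf W$ be an isonormal process on $\mathcal H\oplus\mathbb R$, that is, a linear centered Gaussian process whose covariance is the inner product. Extend it complex-linearly. Let $\beta\sim2|\mathsf g|$ be independent of $\mathsf W$, and let $\mathcal H^+$ be the real $L^2$ space of $(\mathsf W,\beta)$. For $u$ in the complexification of $\mathcal H$, define
$$\Psi(u)=\rho_\beta\big(\mathsf W(u,1)/8\big).$$

**Lemma B.1.** *On $\{\|u\|<2\}$, the map $\Psi$ is holomorphic into the complexification of $\mathcal H^+$, and $\|\Psi(u)\|\le1$. For all $k\ge0$ and $v_1,\dots,v_k\in\mathcal H$, there is $\theta\in\mathcal H^+$ such that*
$$\langle\theta,\Psi(u)\rangle=\prod_{j\le k}\langle v_j,u\rangle\quad\text{for all real }u\text{ with }\|u\|\le1,\qquad\|\theta\|\le2000\cdot40^k\prod_{j\le k}\|v_j\|.$$

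**Proof.** The bound on $\|\Psi(u)\|$ follows from Lemma A.1 and (8). For $\theta\in\mathcal H^+$, the integrand of $\mathbb E[\theta\Psi(u+zv)]$ is entire in $z$. It is uniformly integrable on $\{z:\|u+zv\|<2\}$, because $\Psi$ is bounded in $L^2$. The expectation is therefore continuous in $z$, and it is holomorphic by the theorems of Fubini and Morera. A bounded map that is weakly holomorphic on complex lines is holomorphic (Mujica, 1986).

Identify $v_j$ with $(v_j,0)$, and put $v_{k+1}=v_{k+2}=(0,1)$. Let $Q$ be the Wick product of $\mathsf W(v_1),\dots,\mathsf W(v_{k+2})$. We use two standard facts (see Janson, 1997):
$$\mathbb EQ^2\le(k+2)!\prod_j\|v_j\|^2,\qquad \mathbb E[Qf(\mathsf W(v))]=\prod_{j\le k+2}\langle v_j,v\rangle\;\mathbb Ef^{(k+2)}(\mathsf W(v)).$$
The second is Gaussian integration by parts. It holds for smooth $f$ with polynomially bounded derivatives.

The density of $\beta$ is $(2\pi)^{-1/2}e^{-\beta^2/8}$ on $[0,\infty)$, which cancels the exponential factor in $\rho_\beta$. Hence, for real $t$,
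$$f(t):=\mathbb E_\beta[\beta^k\rho_\beta(t)]=\frac{\mathbb E[\sigma(t+\mathsf g)^{k+2}]}{4\sqrt{2\pi}\,(k+1)(k+2)},\qquad f^{(k+2)}(t)=\frac{k!\,\Pr(t+\mathsf g>0)}{4\sqrt{2\pi}}.$$
By symmetry, the mean of $f^{(k+2)}$ under a centered Gaussian of any variance is $k!/(8\sqrt{2\pi})$. Taking $v=(u,1)/8$ shows that
$$\theta=\frac{8^{k+3}\sqrt{2\pi}}{k!}\,\beta^kQ$$
represents the product. Finally, $\mathbb E\beta^{2k}\le8^kk!$ and $(k+2)!\le2\cdot3^kk!$ give
$$\|\theta\|\le1024\sqrt\pi\,(8\sqrt{24})^k\prod_j\|v_j\|\le2000\cdot40^k\prod_j\|v_j\|.\qquad∎$$

### B.2 Existence of a good infinite-width network

Put $\mathcal H_0=\mathbb R^d$ and $\mathcal H_\ell=\mathcal H_{\ell-1}^+$. Define
$$\psi_i^0=x_i,\qquad u_i^\ell=\frac1R\sum_j(M_\ell)_{ij}\psi_j^{\ell-1},\qquad\psi_i^\ell=\Psi(u_i^\ell).$$
An *input* is a triple $I=(X,\mathbf M,i)$ with all $\|x_j\|\le1$ and all $\|M_\ell\|_\infty\le R$. For an input, all these vectors have norm at most one. Write $u^\ell(I)=u_i^\ell$ and $v(I)=\mathrm{Re}\,u^{D+1}(I)\in\mathcal H_D$. In an input, $A^*$ stands for the tuple $(A^*,\dots,A^*)$.

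**Lemma B.2.** *For an exact sampler, $\mathbb E_{\mathbf M}\,v(X,\mathbf M,i)=v(X,A^*,i)$.*

**Proof.** By Lemma B.1 and induction, $\mathbf M\mapsto u_i^{D+1}$ is holomorphic and bounded by $2$ on the ball $\max_\ell\|M_\ell\|_\infty<2R$. Expand it in homogeneous polynomials at zero. By Cauchy's estimate, the term of degree $k$ has norm at most $2^{1-k}$ on the ball of radius $R$. We may therefore take expectations term by term.

Identity (2) extends to polynomials in $\mathbf M$, whether its components are independent copies or one repeated copy. Apply it to each term and take real parts. ∎

For $\Theta=(\theta_1,\dots,\theta_K)\in\mathcal H_D^K$, write $\Theta^\top v=(\langle\theta_k,v\rangle)_{k\le K}$.

**Lemma B.3.** *For every target $F^*$ there is $\Theta^*$ with $\|\Theta^*\|\le B$ such that $F^*(i)=\Theta^{*\top}v(X,A^*,i)$ for all $X$ and $i$.*

**Proof.** Take $\mathbf M=A^*$, so that all vectors are real. We show by induction on $\ell$ that each $w$ with $\|w\|\le1$ has a representer $\theta_w\in\mathcal H_\ell$ satisfying
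$$\|\theta_w\|\le B_\ell,\qquad (H_*^\ell w)_i=\langle\theta_w,\psi_i^\ell\rangle\quad\text{for all }X,i.$$
For $\ell=0$, take $\theta_w=w$.

The claim at level $\ell-1$ gives $(A^*H_*^{\ell-1}w)_i=\langle R\theta_w,u_i^\ell\rangle$. Apply Lemma B.1 to each monomial of $\phi_{\ell j}$ and sum the absolutely convergent series. This represents column $j$ of $H_*^\ell$ with norm at most $\mathcal C(\phi_{\ell j},RB_{\ell-1})$. The Cauchy–Schwarz inequality then gives the claim at level $\ell$.

Each column of $C_*$ has norm at most $\sqrt{k_D}$. So each of the $K$ outputs is represented on $u_i^{D+1}$ with norm at most $R\sqrt{k_D}B_D$. ∎

### B.3 Coupling

Let $\hat u^\ell(I)$ and $\hat h^\ell(I)$ be row $i$ of $U^\ell$ and $H^\ell$ in (5). Put $\hat v(I;W)=\mathrm{Re}\,\hat u^{D+1}(I)$. All of these have norm at most $\Lambda$. For complex vectors $u,u'$, let $\Gamma(u,u')$ be the $4\times4$ Gram matrix of their real and imaginary parts. Let $|\cdot|_1$ denote the sum of the absolute entries.

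**Lemma B.4.** *At initialization, define*
$$E_\ell=\sup_{I,I'}\mathbb E\big|\Gamma(\hat u^\ell(I),\hat u^\ell(I'))-\Gamma(u^\ell(I),u^\ell(I'))\big|_1 .$$
*Then $E_{D+1}\le c^D(\Lambda^{2D}m^{-1/2}+e^{-Z^2})$.*

**Proof.** We first control the norms. Let $o_\ell=\sup_I\mathbb E(\|\hat u^\ell(I)\|^2-1)_+$. Then $o_1=0$ and $\Pr(\|\hat u^\ell(I)\|^2>2)\le o_\ell$.

Given the lower layers, $\|\hat h^\ell(I)\|^2$ is an average of $m$ i.i.d. variables in $[0,\Lambda^2]$. When $\|\hat u^\ell(I)\|^2\le2$, their mean is at most one by Lemma A.1 and (8). Hence
$$\mathbb E(\|\hat h^\ell(I)\|^2-1)_+\le\Lambda^2(m^{-1/2}+o_\ell).$$
The vector $\hat u^{\ell+1}(I)$ is a convex combination of zero and unimodular multiples of such rows. By convexity, the same bound holds for $o_{\ell+1}$. It follows that $o_{\ell+1}\le\ell\Lambda^{2\ell}m^{-1/2}$.

Now fix $I,I'$ and condition on the layers below $\ell$. The $m$ pairs of preactivations $(\zeta,\zeta')$ are i.i.d. centered Gaussian vectors in $\mathbb R^4$, with covariance
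$$\hat\Sigma=\big(\Gamma(\hat u^\ell(I),\hat u^\ell(I'))+\Gamma(1,1)\big)/64.$$
Define $\Sigma$ in the same way from $u^\ell(I)$ and $u^\ell(I')$.

An entry of $\Gamma(\hat h^\ell(I),\hat h^\ell(I'))$ is an average of $m$ independent copies of some $f_\beta(\zeta,\zeta')$. Here $f_\beta$ is a product of two factors taken from the real and imaginary parts of $\hat\rho_\beta(\zeta)$ and $\hat\rho_\beta(\zeta')$. The corresponding infinite-width entry is the mean under $\Sigma$ of the same product with $\rho_\beta$ in place of $\hat\rho_\beta$. Put $\mu=\max\{|\zeta|,|\zeta'|\}$. We bound the expected difference in three steps.

1. Replacing the average by $\mathbb E_{\hat\Sigma}f_\beta$ costs at most $\Lambda^2m^{-1/2}$.

2. Gaussian interpolation along $\Sigma_t=t\hat\Sigma+(1-t)\Sigma$ gives
$$|\mathbb E_{\hat\Sigma}f_\beta-\mathbb E_\Sigma f_\beta|\le\tfrac12|\hat\Sigma-\Sigma|_1\sup_{t,j,k}\mathbb E_{\Sigma_t}|\partial_j\partial_kf_\beta|.$$
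By Lemma A.1, $|\partial_j\partial_kf_\beta|\le ce^{2\mu^2}$. If $\|\hat u^\ell(I)\|^2$ and $\|\hat u^\ell(I')\|^2$ are at most $2$, then (8) bounds the supremum by $c$. The opposite event has probability at most $2o_\ell$, and on it the difference is at most $2\Lambda^2$. This step costs at most $cE_\ell+4\Lambda^2o_\ell$.

3. Replacing $\hat\rho_\beta$ by $\rho_\beta$ under $\Sigma$ costs at most $\mathbb E_\Sigma[e^{\mu^2}\mathbf 1_{\mu>Z}]\le4e^{-Z^2}$, by (8).

Each Gram entry of the vectors $\hat u^{\ell+1}$ is a linear combination of Gram entries of the rows $\hat h^\ell$, with total absolute coefficient at most $2$. The infinite-width network uses the same coefficients. Therefore
$$E_{\ell+1}\le c\big(E_\ell+\Lambda^2m^{-1/2}+\Lambda^2o_\ell+e^{-Z^2}\big).$$
Since $E_1=0$, the lemma follows. ∎

Put $\lambda=\Lambda^{D+1}m^{-1/2}$ and $\mathcal B=\{W:\|W-W^{(1)}\|\le1\}$.

**Lemma B.5.** *Suppose $\|W_\ell^{(1)}\|_{\rm op}\le3\sqrt m$ for $2\le\ell\le D$. Then $\hat v(I;\cdot)$ is $\lambda$-Lipschitz on $\mathcal B$ for every input $I$. For $W\in\mathcal B$, the interpolation in step 3 of Algorithm 1 changes $\hat v(X,A^*,i;W)$ by at most $\lambda$.*

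**Proof.** On $\mathcal B$, these operator norms are at most $4\sqrt m$. For $W,W'\in\mathcal B$, let $d_\ell$ be the largest distance between corresponding rows of $U^\ell$. Then $d_1=0$ and
$$d_{\ell+1}\le\frac{\Lambda}{8\sqrt m}\big(\Lambda\|W-W'\|+4\sqrt m\,d_\ell\big).$$
Induction gives $d_\ell\le\Lambda^\ell m^{-1/2}\|W-W'\|$.

Each interpolant has uniform error at most $4Z\Lambda/m$ on $\mathbb R$. The row distances caused by interpolation thus satisfy $d_1=0$ and $d_{\ell+1}\le4Z\Lambda/m+\Lambda d_\ell/2$. Hence $d_{D+1}\le8Z\Lambda^D/m\le\lambda$. ∎

### B.4 Optimization and proof of Theorem 3.3

Choose a target within $\epsilon/4$ of $\mathrm{OPT}$ for part (a), or of $\overline{\mathrm{OPT}}$ for part (b). Let $\Theta^*$ be given by Lemma B.3. Write $\mathcal L(\Theta)$ and $\bar{\mathcal L}(\Theta)$ for the risks of the predictor $\Theta^\top v(X,A^*,i)$.

**Step 1: a good event.** Put $\xi=1/(Bn)$. The quantities $n$, $T$, $B$ and $c^D$ are bounded by fixed powers of $J$, and $\Lambda=eJ^{8c_1}$. By Lemma B.4, choosing $c_1$ and then $c_2$ large enough ensures
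$$E_{D+1}\le\frac{10^{-3}\xi}{2n^2(T+1)^2},\qquad2\Lambda\lambda\le\xi,\qquad2B^2\sqrt n\,\lambda<1,\qquad De^{-m/2}\le10^{-3}. \tag{9}$$

The training inputs $I_{t,s}=(X,\mathbf M^{t,s},i_t)$ are independent of the initialization. Let $I^*=(X',A^*,i)$ be a test input with $i$ uniform. Here $X'=X$ in part (a), and $X'$ is a fresh copy in part (b). Define
$$\mathrm{err}(I,I')=\big|\langle\hat v(I;W^{(1)}),\hat v(I';W^{(1)})\rangle-\langle v(I),v(I')\rangle\big|.$$
Let $\mathcal E$ be the event on which all of the following hold:

- the hypothesis of Lemma B.5;
- $\mathrm{err}(I,I')\le\xi$ for all pairs of training inputs;
- $\mathbb E_{I^*}\mathrm{err}(I_{t,0},I^*)\le\xi$ for every $t$.

A standard Gaussian $m\times m$ matrix has operator norm above $3\sqrt m$ with probability at most $e^{-m/2}$ (Davidson & Szarek, 2001). Markov's inequality and (9) therefore give $\Pr(\mathcal E)\ge0.998$.

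On $\mathcal E$, a step from the interior of $\mathcal B$ moves $W$ by at most $2\eta GB\lambda$, because $\|g_t\|\le G$ and $\|C^{(t)}\|\le2B$. Since $2n\eta GB\lambda=2B^2\sqrt n\lambda<1$, induction shows that all iterates, and hence their average, lie in the interior of $\mathcal B$. For $W,W'\in\mathcal B$, Lemma B.5 and (9) give
$$\big|\langle\hat v(I;W),\hat v(I';W')\rangle-\langle v(I),v(I')\rangle\big|\le\mathrm{err}(I,I')+\xi. \tag{10}$$

**Step 2: infinite-width iterates.** Write $\hat v_t=\hat v(I_{t,0};W^{(t)})$ and $v_t=v(I_{t,0})$. The output layer follows
$$C^{(t+1)}=\pi_t\big(C^{(t)}-\eta\hat v_tg_t^\top\big),$$
where $\pi_t\in(0,1]$ is the rescaling factor. Using the same $\pi_t$ and $g_t$, define
$$\Theta_1=0,\qquad\Theta_{t+1}=\pi_t\big(\Theta_t-\eta v_tg_t^\top\big),\qquad\tilde y_t=\frac1T\sum_{s=1}^T\Theta_t^\top v(I_{t,s}).$$
Thus $C^{(t)}$ and $\Theta_t$ are combinations of the $\hat v_s$ and the $v_s$, respectively, with the same coefficient vectors. The norms of these coefficient vectors sum to at most $n\eta G=B\sqrt n$. On $\mathcal E$, (10) gives
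$$\big|\|C^{(t)}\|^2-\|\Theta_t\|^2\big|\le2\xi B^2n\le2B^2,\qquad\|\hat y_t-\tilde y_t\|\le2\xi B\sqrt n=\frac2{\sqrt n}. \tag{11}$$
In particular, $\|\Theta_t\|\le3B$.

Let $\bar\Theta=\frac1n\sum_{t\le n}\Theta_t$. The same argument and the second part of Lemma B.5 give, on $\mathcal E$,
$$\mathbb E_{I^*}\big\|F^{\rm out}(I^*)-\bar\Theta^\top v(I^*)\big\|\le\frac2{\sqrt n}+2B\lambda\le\frac3{\sqrt n}. \tag{12}$$

**Step 3: regret.** We follow the argument of Zinkevich (2003), on the event $\mathcal E$. If $\pi_t<1$, then $\|C^{(t+1)}\|=2B$, so $\|\Theta_{t+1}\|\ge B$ by (11). Multiplication by $\pi_t$ is then the projection onto a centered ball containing $\Theta^*$. Whether or not $\pi_t<1$, we obtain
$$\|\Theta_{t+1}-\Theta^*\|^2\le\|\Theta_t-\Theta^*\|^2-2\eta\langle g_t,(\Theta_t-\Theta^*)^\top v_t\rangle+\eta^2G^2.$$
Summing over $t$ gives $\sum_t\langle g_t,(\Theta_t-\Theta^*)^\top v_t\rangle\le GB\sqrt n$.

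On the whole probability space, define
$$Y_t=\mathbf 1_{\|\Theta_t\|\le3B}\,\big\langle\nabla L(\tilde y_t,y_{i_t}),(\Theta_t-\Theta^*)^\top v_t\big\rangle .$$
Always $|Y_t|\le4GB$. By (11) and the smoothness of $L$, on $\mathcal E$ we have
$$\sum_tY_t\le GB\sqrt n+n\cdot\frac2{\sqrt n}\cdot4B\le9GB\sqrt n. \tag{13}$$

**Step 4: from sampled graphs to $A^*$.** Let $\mathbb E_t$ condition on the data, the initialization and the steps before $t$. These determine $\Theta_t$. Suppose $\|\Theta_t\|\le3B$, and condition also on $i_t$. Put
$$f=\Theta_t^\top v(X,A^*,i_t),\qquad f^*=\Theta^{*\top}v(X,A^*,i_t),$$
and omit the label from $L$.

The variables $\tilde y_t$ and $v_t$ are conditionally independent. By Lemma B.2, the conditional mean of $Y_t$ is $\mathbb E\langle\nabla L(\tilde y_t),f-f^*\rangle$. The same lemma gives $\mathbb E\tilde y_t=f$ and $\mathbb E\|\tilde y_t-f\|^2\le9B^2/T\le\epsilon$. Smoothness and convexity give
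$$L(f)\le L(\tilde y_t)+\langle\nabla L(\tilde y_t),f-\tilde y_t\rangle+\tfrac12\|f-\tilde y_t\|^2,$$
$$L(f^*)\ge L(\tilde y_t)+\langle\nabla L(\tilde y_t),f^*-\tilde y_t\rangle .$$
Subtracting, taking expectations and averaging over $i_t$ yields
$$\mathbb E_tY_t\ge\mathcal L(\Theta_t)-\mathcal L(\Theta^*)-\epsilon/2. \tag{14}$$
If $\nabla L$ is affine on the ball of radius $3B$, then $\mathbb E\nabla L(\tilde y_t)=\nabla L(f)$. In that case (14) follows from convexity alone, even for $T=1$.

By the Azuma–Hoeffding inequality, $\sum_t(\mathbb E_tY_t-Y_t)\le16GB\sqrt n$ except with probability $e^{-8}<10^{-3}$. Combine this with (13), (14) and Jensen's inequality. With probability at least $0.997$, both $\mathcal E$ and the following bound hold:
$$\mathcal L(\bar\Theta)\le\mathcal L(\Theta^*)+\epsilon/2+25GB/\sqrt n. \tag{15}$$

By (12), passing from $\bar\Theta$ to $F^{\rm out}$ costs at most $3G/\sqrt n$. Choosing $c_0=224^2$ gives $28GB/\sqrt n\le\epsilon/8$. This proves (a), with excess risk at most $7\epsilon/8$.

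**Step 5: fresh data.** We split the nodes into independent classes, as in Janson (2004). Let
$$\mathcal D(\Theta)=\mathcal L(\Theta)-\mathcal L(0)-\bar{\mathcal L}(\Theta)+\bar{\mathcal L}(0).$$
For $G$-Lipschitz functions $h_i:\mathbb R^K\to\mathbb R$ and independent random signs, the contraction inequality of Maurer (2016) states that
$$\mathbb E\sup_f\sum_i\varepsilon_ih_i(f_i)\le\sqrt2\,G\;\mathbb E\sup_f\sum_{i,k}\varepsilon_{ik}f_{ik}.$$
Take $f_i=\Theta^\top v(X,A^*,i)$ with $\|\Theta\|\le3B$, and let $i$ range over a class of $N_j$ nodes. By Cauchy–Schwarz, the right side is at most $3\sqrt2\,GB\sqrt{KN_j}$. Symmetrizing within each class gives, for either sign,
$$\mathbb E\sup_{\|\Theta\|\le3B}\pm\mathcal D(\Theta)\le\frac{6\sqrt2\,GB\sqrt K}{N}\sum_{j\le\Delta}\sqrt{N_j}\le9GB\sqrt{K\Delta/N}.$$
Both suprema are nonnegative, since $\mathcal D(0)=0$. If $c_3$ is large enough, Markov's inequality shows that both are at most $\epsilon/16$ with probability at least $0.998$. On this event and $\mathcal E$,
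$$\bar{\mathcal L}(\bar\Theta)-\bar{\mathcal L}(\Theta^*)\le\mathcal L(\bar\Theta)-\mathcal L(\Theta^*)+\epsilon/8 .$$
Together with (12) and (15), this proves (b). ∎

## Appendix C: Proof of Theorem 4.1

In both parts, $d=1$ and all target widths equal one.

**(a)** Take a graph with no edges and all features equal to $1$, so that every GCN is constant. Take all target activations equal to the constant $1$. The class then contains the constants $\pm1/2$.

Draw a uniform sign $\omega$. Draw the labels independently from $\{\pm3/2\}$, each positive with probability $(1+4\omega\epsilon)/2$. Let $\hat\mu$ be the average of their signs. For large $N$, we have $\omega\hat\mu\ge3\epsilon$ with probability at least $0.9$.

The risk of a constant $u$ equals $1-\hat\mu u$ on $[-1/2,1/2]$. By convexity, it is at least $1-\hat\mu u$ everywhere. On the event above, $\mathrm{OPT}\le1-3\epsilon/2$, while every output with $\omega u\le0$ has risk at least $1$.

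The Kullback–Leibler divergence between the two laws of one label is at most $48\epsilon^2$. For $n\le\epsilon^{-2}/100$, Pinsker's inequality bounds the total variation distance between the two laws of the observations by $1/2$. Hence $\omega u\le0$ with probability at least $1/4$. The excess risk therefore exceeds $\epsilon$ with probability at least $0.15$.

**(b)** Split each clique into $s+1$ blocks of equal size. Give the blocks independent uniform signs $\tau_1,\dots,\tau_{s+1}$ as features, independently across cliques. Every node of the clique has label $y=\omega\prod_j\tau_j$, where $\omega$ is one uniform sign shared by all cliques.

Take $\phi_{11}(t)=(t/(40R))^{s+1}$, and take the identity in all later layers. Then $B_1=2000$, so $B$ does not depend on $s$. The matrix $A$ averages over each clique. With $\bar\tau$ the mean of the signs, the class therefore contains $\gamma f$ for all $|\gamma|\le1$, where $f=(\bar\tau/(40R))^{s+1}$.

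For a uniform pattern $\tau$,
$$\mu:=\mathbb E\Big[f\prod_j\tau_j\Big]=\frac{(s+1)!}{(40R(s+1))^{s+1}}\ge(40eR)^{-(s+1)}.$$
Since $|f|\le1$, the target $\omega\mu f$ has risk at most $\frac12-\frac12\mu^2$ under the uniform law on patterns.

Given $\omega$, the label of a clique and any $s$ of its block signs are independent and uniform. Thus each newly read block sign is a fair coin given everything seen so far, even if the reads are adaptive. The learner's output is therefore independent of $\omega$.

The prediction of the output on a clique is a function $h(\tau)$. Clipping $h$ to $[-1,1]$ does not increase the loss, and afterwards the loss is $\frac12(h-y)^2\in[0,2]$. Under uniform patterns, the risks of $h$ for $\omega=1$ and $\omega=-1$ sum to $1+\mathbb Eh^2\ge1$. Hence, with probability at least $1/2$, its risk under uniform patterns is at least $1/2$.

With enough cliques, the empirical law of the patterns is within total variation distance $\mu^2/16$ of uniform, with probability at least $0.9$. This changes each of the two risks by at most $\mu^2/8$. So the excess risk is at least $\mu^2/4$ with probability at least $0.4$. ∎
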